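# The Sample Complexity of Agglomerative Info-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of samples needed to find the info-clusters of $m$ jointly Gaussian variables is determined up to logarithmic factors, with no structural assumption on the covariance. From $n$ samples, an agglomerative estimator resolves a cluster of size $k$ at threshold $\gamma$ to accuracy $\tilde O(\sqrt{\gamma/n}+k/n)$, even when $n$ is much smaller than $m$. A matching lower bound is given. Once $n$ is nearly linear in $m$, a polynomial-time version estimates the entire hierarchy. In contrast, exact clustering of the sample covariance needs order $m^2$ samples, and the divisive rule needs order $m^{3/2}/\log m$ however its bias is corrected.

## I. Introduction

Info-clustering [1] arranges random variables in a hierarchy according to their multivariate mutual information (MMI) [2]. The hierarchy is the principal sequence of partitions [3] of the entropy function. Chan, Al-Bashabsheh and Zhou [4] showed that it can be built from the bottom, by repeatedly merging the sets of largest normalized total correlation. A faster exact algorithm was later given in [5].

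One reason offered in [4] for working from the bottom is statistical: small sets have entropies that are easier to estimate. With exact entropies, the agglomerative and divisive orders give the same hierarchy, so this reason can only be tested in a sampling model. We ask how many samples a cluster costs, and whether the order of computation affects the answer. For Gaussian sources, we show the following.

1. The cost of a cluster is linear in its own size, up to logarithmic factors. The total number $m$ of variables enters only through the logarithms (Theorems 5.1 and 5.3).
2. The entire hierarchy can be estimated in polynomial time from $\tilde O(m)$ samples, although the source has order $m^2$ parameters (Theorem 5.2).
3. The divisive rule, which minimizes over all partitions at once, needs polynomially more samples under every deterministic bias correction (Theorem 5.4).

The closest statistical results concern a known set or a restricted model. Cai, Liang and Zhou [6] found the minimax risk for one Gaussian entropy. Ramdas et al. [7] gave a lower bound for testing the independence of two known groups, and we reuse their construction. Bhattacharya and Narayan [8] estimated the MMI of a Markov chain on a known tree. Gaussian trees are learned in [9], [10], and block-diagonal covariance models are selected in [11]. The effect of dimension on agglomeration by mutual information is discussed in [12]. We know of no earlier published subquadratic sample bound for the MMI or the info-clusters of a general Gaussian source.

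Several tools are borrowed. Penalizing density by a slightly superlinear function of size to force expansion goes back to Komlós and Szemerédi [13]. Gradient methods on the Lovász extension are used in [14] and, without exact submodularity, in [15]. Our use of random signs to expose a cut is in the spirit of the cut-matching game [16].

## II. Motivation

Let $X,X',Y_1,\dots,Y_m$ be independent standard normal variables. In the first of two sources, $Z_i=X+Y_i$ for all $i$. In the second, $X$ is replaced by $X'$ on an unknown half of the indices. At threshold zero, the first source has one cluster and the second has two.

The sample mutual information across a fixed bisection has a bias of order $m^2/n$, which can be subtracted. However, a divisive step compares exponentially many bisections. In the first source, the most favourable of them falls below its mean by order $m^{3/2}/n$, and so a spurious split appears. An agglomerative method can avoid this search. Once it has assembled the two groups, there is only one bisection left to test, and fresh samples test it with error of order $m/n$.

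Pairwise correlations suffice to assemble the groups in this example, but they do not suffice in general. Consider the covariance matrix
$$\mathrm{Id}-(1-e^{-2m})\mathbf 1\mathbf 1^{\mathsf T}/m .$$
Every nontrivial partition has total correlation $m-O(\log m)$, so the MMI is $1+o(1)$. Yet each pair of variables shares $O(m^{-2})$ nats, while the two sides of each bipartition share about $m$ nats. Neither pairs nor bipartitions give the height of the cluster. The estimator must merge many sets at once, and it must certify each such merge despite having selected it from the data.

## III. Problem formulation

Let $Z_V\sim\mathcal N(0,\Sigma)$, where $|V|=m\ge2$ and $\Sigma$ is an unknown positive definite matrix. Write $h(S)$ for the differential entropy of $Z_S$ in nats. A *family* is a collection of disjoint nonempty subsets of $V$. For a set function $f$ with $f(\emptyset)=0$, put
$$T_f(\mathcal F):=\sum_{B\in\mathcal F}f(B)-f\Big(\bigcup\mathcal F\Big).$$
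Then $T:=T_h$ is the total correlation. If $\mathcal F'$ is obtained from $\mathcal F$ by merging a subfamily $\mathcal G$ into one set, then
$$T_f(\mathcal F)=T_f(\mathcal F')+T_f(\mathcal G).\tag{3.1}$$

For $|B|>1$, the MMI $I(Z_B)$ is the minimum of $T(\mathcal F)/(|\mathcal F|-1)$ over partitions $\mathcal F$ of $B$ into at least two parts. The *clusters* at threshold $\gamma\ge0$ are the maximal sets with $I(Z_B)>\gamma$.

**Proposition 3.1** ([1, Theorem 3 and Corollary 2]). *The clusters at threshold $\gamma$ are disjoint. Together with the remaining singletons, they form a partition $\mathcal P_\gamma$ that minimizes $\sum_{C\in\mathcal P}(h(C)-\gamma)$ over all partitions $\mathcal P$ of $V$.*

This depends only on submodularity, so it applies to differential entropy and to vector-valued $Z_i$. Say that $\mathcal F$ *divides* $C$ if its members cover $C$ and each of them meets $C$. Then
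$$T(\mathcal F)\le\gamma(|\mathcal F|-1)\quad\text{if }\emptyset\ne\mathcal F\subseteq\mathcal P_\gamma,\tag{3.2}$$
$$T(\mathcal F)\ge\gamma(|\mathcal F|-1)\quad\text{if $\mathcal F$ divides a part of }\mathcal P_\gamma.\tag{3.3}$$
The first inequality follows from the optimality of $\mathcal P_\gamma$. The second follows from the definition of the MMI, since shrinking the members of a family cannot increase $T$.

An estimator is given $\gamma$ and $n$ independent samples, and returns a partition $\mathcal Q$ of $V$. It has two goals.

- $\mathcal Q$ is *sound* if it refines $\mathcal P_\gamma$, written $\mathcal Q\preceq\mathcal P_\gamma$.
- $\mathcal Q$ *resolves* a cluster $C\in\mathcal P_\gamma$ *to accuracy* $\Delta$ if every $B\subseteq C$ with $I(Z_B)>\gamma+\Delta$ lies in one part of $\mathcal Q$.

If both hold and $I(Z_C)>\gamma+\Delta$, then $C$ is recovered exactly.

## IV. Preliminaries

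### A. Greedy vectors

For a vector $c$ indexed by a family, $c(\mathcal G)$ denotes its sum over the subfamily $\mathcal G$. We abbreviate $\mathcal F\setminus\{R\}$ to $\mathcal F-R$.

Given an order $\pi$ of a family, let $P_B$ be the union of the members preceding $B$. The *greedy vector* $g_f^\pi$ has coordinates
$$f(B)+f(P_B)-f(B\cup P_B).$$
Its sum over any prefix $\mathcal G$ of the order is $T_f(\mathcal G)$. The coordinates of $g_h^\pi$ are mutual informations.

A *certificate* is a convex combination of at most $m$ vectors $g_h^\pi$ on one family. Since $T$ is supermodular on the subfamilies of a family, Edmonds' description of the base polyhedron and Carathéodory's theorem give the following.

**Proposition 4.1** (see [17]). *If $c(\mathcal G)\ge T(\mathcal G)$ for all $\mathcal G\subseteq\mathcal D$, there is a certificate $y\le c$ on $\mathcal D$. If also $c(\mathcal D)=T(\mathcal D)$, then $c$ is itself a certificate.*

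### B. Unbiased entropy estimates

Let $\hat\Sigma$ be the second-moment matrix of a batch of $N$ samples. For $|S|\le N/2$, put
$$\hat h(S):=\tfrac12\log\det(2\pi e\hat\Sigma_S),\qquad \tilde h(S):=\hat h(S)+\beta_N(|S|),$$
$$\beta_N(s):=\frac12\sum_{i=1}^s\Big[\log\frac N2-\psi\Big(\frac{N-i+1}2\Big)\Big],$$
where $\psi$ is the digamma function. The function $\hat h$ is submodular but biased. The function $\tilde h$ is unbiased (see [6]) but need not be submodular. Accents carry over to derived quantities, so that $\tilde T=T_{\tilde h}$ and $\tilde g^\pi=g_{\tilde h}^\pi$.

## V. Main results

Fix $\gamma\ge0$ and $0<\delta\le1/2$. Split the samples into $L:=\lceil\log_2m\rceil$ batches of size $N:=\lfloor n/L\rfloor$, and assume $N\ge4$. For a sufficiently large absolute constant $c_0$, define
$$\lambda:=\log\frac{mn}\delta,\qquad \eta_k:=c_0\Big(\sqrt{\frac{\gamma\lambda}N}+\frac{k\lambda}N\Big),\qquad \Delta_k:=200\,\eta_k\log(2k).$$
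Thus $\Delta_k=O\big(\lambda^2\sqrt{\gamma/n}+\lambda^3k/n\big)$.

Both algorithms below work in rounds and use a fresh batch in each. The sets with which a round starts are its *atoms*. A *block* is a nonempty union of atoms, and $\#S$ is the number of atoms in the block $S$.

**Algorithm 1** (size-adaptive agglomeration). Start from the singletons and perform $L$ rounds as follows.

1. For each block with $|S|\le N/2$, let $f(S):=\tilde h(S)+c_0\lambda|S|\,\#S/N$.
2. Accept such a block if every partition $\mathcal F$ of it into at least two blocks has $T_f(\mathcal F)>(\gamma+\eta_1)(|\mathcal F|-1)$.
3. Merge the atoms of each accepted block, taking the transitive closure.

**Theorem 5.1.** *With probability at least $1-\delta$, the output of Algorithm 1 is sound and resolves every cluster $C$ with $|C|\le N/2$ to accuracy $\Delta_{|C|}$.*

*Proof.* See Appendix B. ∎

Hence $\tilde O(k+k/\epsilon+\gamma/\epsilon^2)$ samples resolve the clusters of size $k$ to accuracy $\epsilon$, whatever the rest of the source looks like. If only blocks of size at most $k$ are examined, the same proof gives the guarantee for clusters of size at most $k$. This is a precise form of the early stopping proposed in [4].

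That search takes $m^{O(k)}$ steps. We next give a polynomial-time algorithm for the case $N\ge2m$. Put $\eta:=\eta_m$ and $\gamma^+:=\gamma+\Delta_m$. In a round with $a$ atoms, give each block the additive weight
$$w(S):=\#S+a|S|/m\in[1,2a].$$
For a family $\mathcal X$ of at least two blocks, define the penalized normalized total correlation
$$J(\mathcal X):=\frac{\tilde T(\mathcal X)-16\eta\,w(\mathcal X)\log w(\mathcal X)}{|\mathcal X|-1}.$$

The subroutine $\mathtt{Search}(\mathcal F,R,c)$ looks for a subfamily $\mathcal S\ni R$ of large *value* $\tilde T(\mathcal S)-c(\mathcal S)$. Let $G$ be an upper bound on $\|\tilde g^\pi-c\|_2$ over all orders of $\mathcal F$. Start anywhere in the box $\{x\in[0,1]^{\mathcal F}:x_R=1\}$ and repeat the following $\lceil mG^2/\eta^2\rceil$ times:

- let $\pi$ order $\mathcal F$ by decreasing $x$, with $R$ first;
- add $(\eta/G^2)(\tilde g^\pi-c)$ to $x$ and project onto the box.

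Among the nonempty prefixes of all these orders, return one of largest value.

**Algorithm 2** (polynomial-time agglomeration). Initially all singletons are active. While active sets remain, start a round with them as atoms, let $\mathcal Q$ be the family of atoms, and repeat these steps.

1. *Merge tentatively.* Set $\mathcal R\leftarrow\mathcal Q$. For a root $R\in\mathcal R$, call $\mathtt{Search}$ on $\{B\in\mathcal R:w(B)\le w(R)\}$, with $c_R=0$ and $c_B=\gamma^+-4\eta w(B)$ otherwise. If the value is positive, merge the returned family in $\mathcal R$. Continue until every root fails.
2. *Test for completion.* If $|\mathcal Q|-|\mathcal R|\le a/4$, end the round. Output the members of $\mathcal Q\cap\mathcal R$, and let the members of $\mathcal Q\setminus\mathcal R$ be the active sets.
3. *Choose a candidate.* For $E\in\mathcal R\setminus\mathcal Q$, let $\mathcal X_E:=\{B\in\mathcal Q:B\subseteq E\}$. Let $\mathcal X$ be one of these with the largest $J$.
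4. *Shrink the candidate.* Put $\rho:=J(\mathcal X)$ and $W:=w(\mathcal X)$. Make $\lceil150\lambda\rceil$ independent trials. In each, draw independent uniform signs $\zeta_B=\pm\sqrt{w(B)}$ and put
$$\xi_B:=\zeta_B-\zeta(\mathcal X)w(B)/W,\qquad c_B:=\rho+16\eta\,w(B)\log W-8\eta\,\xi_B .$$
Call $\mathtt{Search}(\mathcal X-R',R,c)$ for all distinct $R,R'\in\mathcal X$. If any call returns $\mathcal S$ with $|\mathcal S|\ge2$ and $J(\mathcal S)>\rho$, set $\mathcal X\leftarrow\mathcal S$ and restart this step.
5. *Commit.* Merge $\mathcal X$ in $\mathcal Q$.

**Theorem 5.2.** *If $N\ge2m$, then with probability at least $1-\delta$ the output $\mathcal Q$ of Algorithm 2 satisfies*
$$\mathcal P_{\gamma+\Delta_m}\preceq\mathcal Q\preceq\mathcal P_\gamma .$$
*The number of operations is polynomial in $n$, $\log(1/\delta)$, $\gamma$ and $T_0$, where $T_0$ is the largest value of $\hat T(\{\{i\}:i\in V\})$ over the batches.*

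*Proof.* See Appendix B. ∎

Since $T_0$ is a difference of log-determinants, it is polynomial in the bit length of the data.

The whole hierarchy is encoded by the heights $u(i,j):=\max\{I(Z_B):i,j\in B\}$, for $i\ne j$. The smallest height is $I(Z_V)$, and the largest is the quantity $I^*(Z_V)$ of [4].

**Corollary 5.1.** *If $N\ge2m$, one can compute in polynomial time a hierarchy with heights $\hat u$ such that, with probability at least $1-\delta$, all pairs satisfy*
$$0\le\min\{u(i,j),n\}-\hat u(i,j)\le O\big(\lambda^2\sqrt{u(i,j)/n}+\lambda^3m/n\big).$$

*Proof.* Run Algorithm 2 on the same samples for $\gamma=0,1/n,\dots,n$, each time with failure probability $\delta/(n^2+1)$. Let $\hat u(i,j)$ be the largest such $\gamma$ for which $i$ and $j$ are linked by a chain of overlapping sets output at thresholds at least $\gamma$, or zero if there is none. Soundness gives $\hat u\le u$. Also $\hat u(i,j)\ge\gamma$ for every grid value with $u(i,j)>\gamma+\Delta_m$. ∎

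These rates are optimal apart from the logarithmic factors.

**Theorem 5.3.** *There is a constant $c_1>0$ with the following property. Let $k$ be even, $4\le k\le\min\{m,n\}$ and $0\le\gamma\le k$. No estimator has, for every $\Sigma$, probability at least $3/4$ of being sound and resolving all clusters of size $k$ to accuracy $c_1(\sqrt{\gamma/n}+k/n)$.*

*Proof.* See Appendix B. ∎

Finally, consider the first step of the divisive approach, computed from all $n$ samples with arbitrary deterministic corrections $b(\mathcal F)$:
$$\check I:=\min_{\mathcal F}\frac{\hat T(\mathcal F)-b(\mathcal F)}{|\mathcal F|-1}.$$
Here $\mathcal F$ ranges over the nontrivial partitions of $V$. With $b=0$, this is the smallest height returned by any exact algorithm run on $\hat\Sigma$. Using the unbiased entropies $\tilde h$ is another special case.

**Theorem 5.4.** *There are constants $c_2,c_3>0$ such that the following hold for all sufficiently large even $m$ and all $n\ge c_2m$.*

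*(i) If $b=0$, some source with $I(Z_V)=0$ has $\check I\ge m^2/(9n)$ with probability at least $3/4$.*

*(ii) Let $n\le c_3m^{3/2}/\log m$ and let $b$ be arbitrary. Either some source with $I(Z_V)=0$ has $\check I>1$ with probability at least $3/4$, or some source with $I(Z_V)>1/8$ has $\check I<0$ with probability at least $3/4$.*

*Proof.* See Appendix B. ∎

Algorithm 2 distinguishes $I(Z_V)=0$ from $I(Z_V)>1/8$ with $O(m\log^3m)$ samples.

## VI. Conclusion

For Gaussian sources, agglomeration has the statistical advantage anticipated in [4], provided that merges are penalized and a logarithmic number of fresh batches is used. Each cluster is then resolved at the optimal rate for its size and threshold, up to logarithmic factors, which we have not optimized.

Theorem 5.4 concerns the divisive minimization and does not exclude every conceivable top-down method. We also do not know how much of the size adaptivity of Algorithm 1 is possible in polynomial time. For $n\ll m$, the problem includes detecting a sparse, nearly exact linear relation, for which there is evidence of a computational barrier [18].

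## Appendix A. Concentration

Throughout, $K$ denotes absolute constants that may change from line to line and do not depend on $c_0$. Fix a batch $z^1,\dots,z^N$. Let $\varphi$ denote the true density and its marginals and conditionals. Define
$$\bar h(S):=-\frac1N\sum_t\log\varphi(z_S^t),\qquad \varepsilon:=\tilde h-\bar h .$$
The function $\bar h$ is used only in the analysis, and is defined for sets of every size. For an order $\pi$ of a set $U$ and $S\subseteq U$, let $\varepsilon^\pi(S)$ be the sum, over $i\in S$, of the increment of $\varepsilon$ when $i$ is added to its predecessors.

**Lemma A.1.** *Let $x\ge1$. For fixed sets, families and orders, each of the following inequalities fails with probability at most $2e^{-x}$.*

*(i) $|\varepsilon^\pi(S)|\le K(\sqrt{|S||U|x}+x)/N$, provided $|U|\le N/2$.*

*(ii) $\bar g^\pi(\mathcal B)\ge\bar T(\mathcal B)-x/N$, where $\pi$ orders a family containing $\mathcal B$.*

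*(iii) $\bar T(\mathcal F)\ge\bar T(\mathcal F')-x/N$, where $\mathcal F'$ consists of one nonempty subset $B'$ of each $B\in\mathcal F$.*

*(iv) $|\bar T(\mathcal F)-T(\mathcal F)|\le2\sqrt{pT(\mathcal F)x/N}+px/N$, where $p=|\mathcal F|$.*

*Proof.* (i) Whiten $Z_U$ by the Cholesky factor for $\pi$. On a prefix of size $s$ with whitened second-moment matrix $A$, we have $\bar h-\hat h=\frac12(\operatorname{tr}A-\log\det A-s)$. By Bartlett's decomposition, the increments of $-2N\varepsilon$ are therefore independent. The increment following $j$ predecessors is a centred copy of
$$\chi_j^2+X-N\log X,$$
with $X\sim\chi^2_{N-j}$ independent of the first term.

Let $|\theta|\le1/8$, $b:=1/2-\theta$ and $v:=Nb-j/2\ge N/8$. Up to an additive constant, the cumulant generating function of $X-N\log X$ at $\theta$ is $\log\Gamma(v)-v\log b$. Since $\psi'(v)\le1/v+1/v^2$, its second derivative is
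$$N^2\psi'(v)-\frac{2N}b+\frac v{b^2}\le\frac{N^2}{v^2}+\frac{j^2}{4b^2v}\le K(j+1).$$
The same bound holds for $\chi_j^2$. Hence $\log\mathbb E\exp(2N\theta\varepsilon^\pi(S))\le K|S||U|\theta^2$, and Chernoff's bound applies.

(ii), (iii) Each of $\bar T(\mathcal B)-\bar g^\pi(\mathcal B)$ and $\bar T(\mathcal F')-\bar T(\mathcal F)$ is the sample mean of $\log(q/\varphi)$ for a probability density $q$. The two densities are
$$\varphi(z_{\cup\mathcal B})\prod_{B\notin\mathcal B}\varphi(z_B\mid z_{P_B})\qquad\text{and}\qquad\varphi(z_{\cup\mathcal F'})\prod_{B\in\mathcal F}\varphi(z_{B\setminus B'}\mid z_{B'}).$$
Apply Markov's inequality to the likelihood ratio of the batch.

(iv) Whiten each member of $\mathcal F$ separately, and let $r_i$ be the eigenvalues of the resulting covariance. Then $0<r_i\le p$, $\sum(r_i-1)=0$, and
$$2T(\mathcal F)=\sum(r_i-1-\log r_i)\ge\frac1{2p}\sum(r_i-1)^2 .$$
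The difference $\bar T-T$ has the law of $\sum_j\alpha_j(G_j^2-1)$, where the $G_j$ are independent standard normals and $\alpha$ repeats each $(r_i-1)/(2N)$ exactly $N$ times. Such a sum exceeds $2\|\alpha\|_2\sqrt x+2\|\alpha\|_\infty x$ in absolute value with probability at most $2e^{-x}$ [19, Ch. 2]. ∎

Fix at most $m$ certificates $y$, and let $\bar y$ denote the same combinations of the vectors $\bar g^\pi$. By (iv) with $p=2$ and concavity of the square root, with probability at least $1-e^{-6\lambda}$ all their coordinates satisfy
$$|\bar y_D-y_D|\le K\big(\sqrt{y_D\lambda/N}+\lambda/N\big).\tag{A.1}$$

Call a family *separated* if its members lie in distinct parts of $\mathcal P_\gamma$. Put $\tau_k:=\eta_k/c_0$.

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-e^{-6\lambda}$ with the following property. For each fixed separated family $\mathcal F$ with $p\ge2$ members and each $x\ge1$,*
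$$\Pr\big[\mathcal E\text{ holds and }\bar T(\mathcal F)>(\gamma+K\tau_1)(p-1)+2x/N\big]\le4me^{-x}.$$

*Proof.* By (3.2) and Proposition 4.1, each $C\in\mathcal P_\gamma$ has a certificate on $\mathcal P_\gamma$ that vanishes at $C$ and is at most $\gamma$ elsewhere. Let $\mathcal E$ be (A.1) for these certificates.

Let $\mathcal G$ consist of the parts that meet $\bigcup\mathcal F$, and let $y$ be the certificate of one of them. Apply Lemma A.1(iii), and then (ii) to each order used in $y$. Except with probability $4me^{-x}$,
$$\bar T(\mathcal F)\le\bar T(\mathcal G)+x/N\le\bar y(\mathcal G)+2x/N .$$
On $\mathcal E$, we have $\bar y(\mathcal G)\le\gamma(p-1)+Kp\tau_1$. ∎

**Lemma A.3.** *Fix $a$ atoms whose union $U$ has $|U|\le k\le N/2$. Put $w(S):=\#S+a|S|/k$, $\eta:=\eta_k$ and $\gamma^+:=\gamma+\Delta_k$. With probability at least $1-e^{-5\lambda}$, the following hold for every family $\mathcal F$ of blocks and every $R\in\mathcal F$.*

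*(a) If $\pi$ orders $\mathcal F$ with $R$ first, and $R\in\mathcal B\subseteq\mathcal F$, then*
$$\tilde g^\pi(\mathcal B)\ge\tilde T(\mathcal B)-\eta\sqrt{\min\{w(\mathcal B-R),\,w(\mathcal F\setminus\mathcal B)\}} .$$

*(b) If $\mathcal F$ is separated, then*
$$\tilde T(\mathcal F)\le\gamma(|\mathcal F|-1)+\eta\sum_{B\in\mathcal F-R}\sqrt{w(B)} .$$

*(c) If $\mathcal F$ divides a part of $\mathcal P_{\gamma^+}$, then*
$$\tilde T(\mathcal F)\ge\gamma^+(|\mathcal F|-1)-\eta\,w(\mathcal F-R).$$

*Proof.* Let $\tau:=\sqrt{\gamma^+\lambda/N}+k\lambda/N$. Since $\log(2k)\le k$, we have $\tau\le(1+15\sqrt{c_0})\tau_k$. So $K\tau\le\eta$ for large $c_0$, and it suffices to prove the claims with $K\tau$ in place of $\eta$. They are trivial if $|\mathcal F|=1$.

There are $e^{O(k\lambda)}$ choices of families, subfamilies, subsets and orders within $U$. We may therefore assume Lemma A.1(ii)–(iv) and the bound of Lemma A.2 for all of them, with $x=Kk\lambda$, so that $x/N\le K\tau$.

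Next apply Lemma A.1(i) with $x=Ka\lambda$ to all orders of the atoms and all blocks. There are at most $a!\,2^a$ choices, and we obtain
$$|\varepsilon^\pi(S)|\le K\big(\sqrt{|S|ka\lambda}+a\lambda\big)/N\le K\tau\sqrt{w(S)} .\tag{A.2}$$
An order of a family of blocks extends to an order of the atoms. With $R$ first, $T_\varepsilon(\mathcal F)=\sum_{B\ne R}(\varepsilon(B)-\varepsilon^\pi(B))$. Hence
$$|T_\varepsilon(\mathcal F)|\le K\tau\sum_{B\in\mathcal F-R}\sqrt{w(B)} .\tag{A.3}$$
As $w\ge1$, Lemma A.2 and (A.3) give (b).

For (a), if the minimum is zero then $\mathcal B$ is a prefix and equality holds. Otherwise the minimum is at least one, and Lemma A.1(ii) handles the contribution of $\bar h$. Let $B:=\bigcup\mathcal B$ and $F:=\bigcup\mathcal F$, and obtain $\sigma$ from $\pi$ by moving $\mathcal B$ to the front, keeping $R$ first. The contribution of $\varepsilon$ is
$$g_\varepsilon^\pi(\mathcal B)-T_\varepsilon(\mathcal B)=\varepsilon^\sigma(B\setminus R)-\varepsilon^\pi(B\setminus R)=\varepsilon^\pi(F\setminus B)-\varepsilon^\sigma(F\setminus B).$$
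Applying (A.2) to both expressions proves (a).

For (c), it is enough by (A.3) to bound $\bar T$. By Lemma A.1(iv), every nonempty family $\mathcal G$ within $U$ satisfies $\bar T(\mathcal G)\ge T(\mathcal G)/2-K_1\tau(|\mathcal G|-1)$ for an absolute constant $K_1$. With $\gamma^*:=2\gamma^++2K_1\tau$, it follows that
$$T(\mathcal G)\ge\gamma^*(|\mathcal G|-1)\quad\Longrightarrow\quad\bar T(\mathcal G)\ge\gamma^+(|\mathcal G|-1).\tag{A.4}$$

*Construction of certificates.* Fix a part $C\subseteq U$ of $\mathcal P_{\gamma^+}$. Regard its nonempty intersections with the atoms as single variables, and let $\mathcal D$ be the partition of $C$ obtained by clustering them at threshold $\gamma^*$. Choose a minimal vector $c$ on $\mathcal D$ subject to
$$c\le\gamma^*,\qquad c(\mathcal G)\ge T(\mathcal G)+\gamma^+\quad\text{for }\emptyset\ne\mathcal G\subseteq\mathcal D .$$
The constant vector $\gamma^*$ is feasible by (3.2).

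By minimality, each member of $\mathcal D$ lies in a subfamily whose constraint is tight. By supermodularity, intersecting tight subfamilies have a tight union. So the maximal tight subfamilies partition $\mathcal D$. Merging each of them gives a partition $\mathcal H$ of $C$, and (3.1) and (3.3) give
$$c(\mathcal D)=T(\mathcal D)-T(\mathcal H)+\gamma^+|\mathcal H|\le T(\mathcal D)+\gamma^+ .$$
Thus $\mathcal D$ is tight. By Proposition 4.1, $y^D:=c-\gamma^+\mathbf 1_D$ is a certificate for each $D\in\mathcal D$. These certificates do not depend on the batch, and there are at most $m$ of them over all $C$. By (A.1), we may assume $\|\bar y^D-y^D\|_\infty\le K\tau$.

*The bound.* Let $\mathcal F$ divide $C$. Intersect its members with $C$, at a cost of $K\tau$ by Lemma A.1(iii). As long as some $D\in\mathcal D$ meets several members, merge those members. By (3.3) at threshold $\gamma^*$ and (A.4), a merge of $q$ members has $\bar T\ge\gamma^+(q-1)$.

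We end with a partition $\mathcal F'=\{B_1,\dots,B_p\}$ of $C$, where $B_1\supseteq R\cap C$ and each $B_i$ is the union of some $\mathcal B_i\subseteq\mathcal D$. By (3.1),
$$\bar T(\mathcal F)\ge\gamma^+(|\mathcal F|-p)+\bar T(\mathcal F')-K\tau .$$
If $p=1$ we are done. Otherwise choose $D_i\in\mathcal B_i$. Since $\bar y^{D_1}(\mathcal D)=\bar T(\mathcal D)$, Lemma A.1(ii) gives
$$\begin{aligned}\bar T(\mathcal F')&=\bar T(\mathcal D)-\sum_i\bar T(\mathcal B_i)\\&\ge\sum_{i\ge2}\big(\bar y^{D_1}-\bar y^{D_i}\big)(\mathcal B_i)-Kp\tau\\&\ge\gamma^+(p-1)-K\tau\sum_{i\ge2}|\mathcal B_i| .\end{aligned}$$
The last step uses $(y^{D_1}-y^{D_i})(\mathcal B_i)=\gamma^+$. The final sum is at most the number of atoms in $\bigcup(\mathcal F-R)$, and hence at most $w(\mathcal F-R)$. This proves (c). ∎

## Appendix B. Proofs of main results

In each round, we condition on the earlier rounds. The atoms are then fixed and independent of the current batch.

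*Proof of Theorem 5.1.* We first show that a round preserves soundness. Suppose each atom lies in a part of $\mathcal P_\gamma$. Fix a block $S$ with $s$ atoms and $|S|\le N/2$ that meets $p\ge2$ parts. Let $\mathcal F=\{B_1,\dots,B_p\}$ consist of its intersections with these parts, with $B_1$ largest. Put
$$r:=|S\setminus B_1|,\qquad M:=\sum_i|B_i|(s-\#B_i),$$
so that $T_f(\mathcal F)=\tilde T(\mathcal F)-c_0\lambda M/N$.

We have $M\ge(p-1)s$. For $i\ne j$, we also have $s\le2(s-\#B_i)(s-\#B_j)$, and so
$$r|S|s\le s\sum_{i\ne j}|B_i||B_j|\le2M^2 .$$
Take $x=Ks\lambda$ and apply Lemma A.1(i) to each term of
$$T_\varepsilon(\mathcal F)=\sum_{i\ge2}\varepsilon(B_i)-[\varepsilon(S)-\varepsilon(B_1)].$$
This gives $|T_\varepsilon(\mathcal F)|\le K(\sqrt{r|S|x}+px)/N\le K\lambda M/N$. Together with Lemma A.2,
$$\tilde T(\mathcal F)\le(\gamma+K\tau_1)(p-1)+K\lambda M/N .$$
For large $c_0$, the block $S$ is therefore rejected. There are at most $m^s$ blocks with $s$ atoms, so all such blocks are rejected with probability at least $1-e^{-5\lambda}$.

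Now let $C$ be a cluster of size $k\le N/2$, and let $B\subseteq C$ be a part of $\mathcal P_{\gamma+\Delta_k}$. It suffices to show that each such $B$ ends in one output set. Suppose $a\ge2$ atoms meet $B$. By soundness, their union $U$ lies in $C$.

Among the partitions of $U$ into blocks that minimize $\sum_S(f(S)-\gamma-\eta_1)$, let $\mathcal F$ have the largest number $p$ of members. Splitting any member strictly increases the sum, so every member is accepted. Comparison with $\{U\}$ gives
$$\tilde T(\mathcal F)\le(\gamma+\eta_1)(p-1)+c_0\lambda ka/N\le(\gamma+\eta_k)(p-1)+a\eta_k .$$
On the other hand, $\mathcal F$ divides $B$. Lemma A.3(c), applied to these $a$ atoms, gives
$$\tilde T(\mathcal F)\ge(\gamma+\Delta_k)(p-1)-2a\eta_k .$$
Since $\Delta_k\ge200\eta_k$, we get $p-1\le3a/199\le(a-1)/2$.

So $a-1$ at least halves in every round, and is zero after $L$ rounds. There are at most $m$ sets $B$ in all, so the total failure probability is at most $L(m+1)e^{-5\lambda}\le\delta$. ∎

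*Proof of Theorem 5.2.* Assume the conclusions of Lemma A.3 with $k=m$ in every round.

*The subroutine.* We claim that, for every $\mathcal B$ with $R\in\mathcal B\subseteq\mathcal F$, $\mathtt{Search}(\mathcal F,R,c)$ attains a value of at least
$$\tilde T(\mathcal B)-c(\mathcal B)-2\eta\sqrt{\min\{w(\mathcal B-R),\,w(\mathcal F\setminus\mathcal B)\}} .\tag{B.1}$$
If the minimum is zero, $\mathcal B$ is a prefix of every order and the claim is immediate. Otherwise, let $x^t$ be the iterates, $d^t:=\tilde g^{\pi_t}-c$ and $\theta:=\eta/G^2$. Projection does not increase distances, so
$$\|x^{t+1}-\mathbf 1_{\mathcal B}\|^2\le\|x^t-\mathbf 1_{\mathcal B}\|^2+2\theta\langle d^t,x^t-\mathbf 1_{\mathcal B}\rangle+\theta^2G^2 .$$
Summing over $t$ shows that $\langle d^t,x^t\rangle\ge d^t(\mathcal B)-\eta$ for some $t$. Since $x^t$ is sorted by $\pi_t$ and $x_R^t=1$, the left side is a convex combination of the values of nonempty prefixes. Lemma A.3(a) now gives (B.1).

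*Step 1 keeps clusters at threshold $\gamma^+$ together.* Let $C\in\mathcal P_{\gamma^+}$ be covered by the atoms. Suppose the family $\mathcal B$ of members of $\mathcal R$ meeting $C$ has at least two members, and let $R$ be the heaviest. By Lemma A.3(c), $\mathcal B$ has value at least $3\eta\,w(\mathcal B-R)$. By (B.1), the call with root $R$ returns a positive value. Hence $C$ lies in one member of $\mathcal R$ when Step 1 ends.

*The candidate has $J\ge\gamma$.* Let $d:=|\mathcal Q|-|\mathcal R|>a/4$. When a block other than the root is merged in Step 1, the resulting block is at least twice as heavy. Each atom is therefore in such a block at most $\log_2(2a)$ times. Every merge has positive value, so (3.1) gives
$$\sum_E\tilde T(\mathcal X_E)\ge\gamma^+d-8a\eta\log_2(2a).$$
The penalties in $J$ sum to at most $32a\eta\log(2a)$. Hence the numerators of the $J(\mathcal X_E)$ sum to at least
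$$\gamma^+d-44a\eta\log(2m)\ge\gamma d .$$
Their denominators sum to $d$. So $J(\mathcal X)\ge\gamma$ after Step 3, and Step 4 preserves this.

*Committed merges are sound.* Assume each member of $\mathcal Q$ lies in a part of $\mathcal P_\gamma$, and that these parts split $\mathcal X$ into $\mathcal B_1,\dots,\mathcal B_p$ with $p\ge2$. Define
$$\Phi(\mathcal S):=\tilde T(\mathcal S)-\rho(|\mathcal S|-1)-16\eta\,w(\mathcal S)\log W,$$
and put $\mu_i:=\min\{w(\mathcal B_i),W-w(\mathcal B_i)\}$. Then $\Phi(\mathcal X)=0$.

Apply Lemma A.3(b) to the sets $\bigcup\mathcal B_i$, with the heaviest as root. Every other set has weight $\mu_i$. Using (3.1) and $\rho\ge\gamma$, we obtain
$$\sum_i\Phi(\mathcal B_i)\ge-\eta\sum_i\sqrt{\mu_i}.$$
So some $\mathcal B=\mathcal B_i$, with $\mu=\mu_i$, has $\Phi(\mathcal B)\ge-\eta\sqrt\mu$. Fix it before the signs are drawn.

For any nonempty $\mathcal S\subseteq\mathcal X$ of weight $v$,
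$$\xi(\mathcal S)=(1-v/W)\,\zeta(\mathcal S)-(v/W)\,\zeta(\mathcal X\setminus\mathcal S).$$
Since $|\zeta_B|\le w(B)$, this implies
$$\xi(\mathcal S)\le2v(1-v/W)\le2v\log(W/v).\tag{B.2}$$
It also shows that $\xi(\mathcal S)$ is a Rademacher sum of variance $v(1-v/W)$. For $\mathcal B$, this variance is at least $\mu/2$. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, $\xi(\mathcal B)\ge\sqrt\mu/2$ with probability at least $1/24$.

In such a trial, consider a call with $R\in\mathcal B$ and $R'\notin\mathcal B$. Its objective is $\Phi+8\eta\xi-\rho$. By (B.1), it returns a proper subfamily $\mathcal S$ with
$$\Phi(\mathcal S)+8\eta\,\xi(\mathcal S)\ge(-1+4-2)\eta\sqrt\mu>0 .$$
By (B.2),
$$\tilde T(\mathcal S)-16\eta\,w(\mathcal S)\log w(\mathcal S)>\rho(|\mathcal S|-1).$$
This is impossible for $|\mathcal S|=1$. Hence $J(\mathcal S)>\rho$, and Step 4 restarts.

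Thus one execution of Step 4 lets an unsound candidate through with probability at most $(23/24)^{150\lambda}\le e^{-6\lambda}$. There are at most $m^2$ executions, since there are fewer than $m$ committed merges and each restart shrinks $\mathcal X$.

*Completion.* When a round ends, $|\mathcal Q\setminus\mathcal R|\le2(|\mathcal Q|-|\mathcal R|)\le a/2$. The number of active sets is never one, so there are at most $L$ rounds.

A part of $\mathcal P_{\gamma^+}$ covered by the atoms lies in one member of $\mathcal R$. It is therefore either contained in an output set or covered by the atoms of the next round. By induction, $\mathcal P_{\gamma^+}$ refines the output. The total failure probability is at most $Le^{-5\lambda}+m^2e^{-6\lambda}\le\delta$.

The coordinates of $\hat g^\pi$ lie in $[0,T_0]$, and $\beta_N(m)=O(m)$. So we may take $G=\sqrt m\,(T_0+2\beta_N(m))+\|c\|_2$. The costs and $1/\eta$ are polynomially bounded, as is the number of calls. This gives the running time. ∎

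*Proof of Theorem 5.3.* Let $A$ and $B$ be disjoint sets of size $p=k/2$. Put $Z_A=MX$ and $Z_B=MX'$, where $X,X'\in\mathbb R^p$ are jointly Gaussian and each is standard normal. Choose the invertible matrix $M$ so that any two variables within $A$, or within $B$, share more than $\gamma+2$ nats. Let the remaining variables be independent of everything else.

Write $t:=I(X;X')$. If $t=\gamma$, a sound output separates $A$ from $B$. If $\gamma<t\le\gamma+2$, then (3.2) shows that $A\cup B$ is a cluster at every threshold in $[\gamma,t)$. In that case, resolving it to any accuracy below $t-\gamma$ joins $A$ and $B$.

It therefore suffices to raise $t$ from $\gamma$ by each of the two terms in the rate, up to a constant factor, while changing the law of the samples by at most $1/4$ in total variation.

For the first term, let the pairs $(X_i,X_i')$ be independent with correlation $r\ge0$, where $r^2=1-e^{-2\gamma/p}\le1-e^{-4}$. Then $t=\gamma$ and $pr^2\ge\gamma/K$. Increase $r$ by $\epsilon/\sqrt{np}$ for a small constant $\epsilon$. The divergence between the two sample laws is $O(\epsilon^2)$. The increase in $t$ is at least $\epsilon\sqrt{pr^2/n}$ and at most $O(\epsilon)$. Pinsker's inequality completes this case.

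For the second term, let the first pair share exactly $\gamma$ nats, independently of the other $d=p-1$ pairs. Following [7], give those pairs either cross-covariance zero or cross-covariance $r\,vv'^{\mathsf T}$, with $v,v'$ independent and uniform in $\{\pm d^{-1/2}\}^d$. Take $r^2=d/(10n)$. The second choice increases $t$ by between $d/(20n)$ and $1$.

Let $s,s'$ be independent averages of $d$ uniform signs. Gaussian integration, as in [7], gives for the $\chi^2$-divergence of the mixture
$$1+\chi^2=\mathbb E(1-r^2ss')^{-n}\le\mathbb E\,e^{nr^2(s^2+s'^2)}\le(1-2nr^2/d)^{-1}=5/4 .$$
The total variation distance is thus at most $1/4$. ∎

*Proof of Theorem 5.4.* Put $\beta^*:=\beta_n(m)-2\beta_n(m/2)$. Since $\psi'(x)\ge1/x$, we have $\beta^*\ge m^2/(8n)$.

Fix a bisection $\{A,B\}$. With the variables of Section II, let $Z_i=X+\sigma Y_i$ on $A$ and $Z_i=X'+\sigma Y_i$ on $B$. Then $I(Z_V)=0$ and $\bar T(\{A,B\})=0$. By Lemma A.1(i), with probability at least $0.9$,
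$$|\hat T(\{A,B\})-\beta^*|\le Km/n,$$
for every $\sigma>0$. Any other nontrivial partition separates two variables of the same group, so its $\hat T$ tends to infinity as $\sigma\to0$. For small $\sigma$, we therefore have
$$\check I\ge\beta^*-b(\{A,B\})-Km/n$$
with probability at least $3/4$. This proves (i). For large $c_2$, it also proves (ii) unless
$$b(\{A,B\})\ge\beta^*-2\quad\text{for every bisection}.\tag{B.3}$$

Assume (B.3), and take $Z_i=X+Y_i$ for all $i$. Each pair shares $\frac12\log\frac43>\frac18$ nats, so $I(Z_V)>1/8$ by Proposition 3.1.

For large $c_2$, the sample second-moment matrix of $(X,Y_V)$ has all eigenvalues in $[0.9,1.1]$ with probability at least $0.99$ [20]. Call this event $\mathcal E'$. Let $\hat I$ denote mutual information under the Gaussian law with that matrix. On $\mathcal E'$, every bisection satisfies
$$\begin{aligned}\hat T(\{A,B\})&\le\hat I(X;Z_V)+\hat I(Y_A;Y_B\mid X)\\&\le\tfrac12\log(m+1)+1+\tfrac12[\ell(A)+\ell(B)-\ell(V)].\end{aligned}\tag{B.4}$$
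Here $\ell(S)$ is the log Gram determinant of the sample vectors of $Y_S$, projected orthogonally to the sample vector of $X$. The projected vectors are independent standard normal vectors in dimension $n-1$.

Build a bisection by revealing these vectors two at a time. Put one on each side, in whichever way makes $\ell(A)+\ell(B)$ smaller.

Suppose each side has $t$ vectors, and let $P$ and $P'$ be the projections onto their spans. Both placements of the new vectors $v,v'$ give an increment with conditional mean $2\mathbb E\log\chi^2_{n-1-t}$ and conditional variance $O(1/n)$. The two increments differ by $\phi(v)-\phi(v')$, where
$$\phi(v):=\log\frac{\|v-Pv\|^2}{\|v-P'v\|^2},\qquad\mathbb E\phi(v)=0 .$$
Choosing the smaller one lowers the conditional mean by
$$\tfrac12\mathbb E|\phi(v)-\phi(v')|\ge\tfrac12\mathbb E|\phi(v)|\ge\tfrac12\mathbb E\frac{|v^{\mathsf T}(P-P')v|}{\|v\|^2}\ge\frac{\|P-P'\|_F}{Kn}.$$
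The last step uses the independence of the length and direction of $v$, and the equivalence of the first and second absolute moments of centred Gaussian quadratic forms.

On $\mathcal E'$, unit vectors in the two spans have inner product at most $1/9$. Hence $\|P-P'\|_F^2\ge2t(1-1/81)\ge t$, and the reductions sum to at least $m^{3/2}/(Kn)$.

The centred increments form a martingale of total variance $O(m/n)$, and $\ell(V)$ also has variance $O(m/n)$. For a fixed bisection, the last term of (B.4) has mean
$$\beta_{n-1}(m)-2\beta_{n-1}(m/2)=\beta^*+O(m/n).$$
By Chebyshev's inequality, with probability at least $3/4$ the constructed bisection therefore satisfies
$$\hat T(\{A,B\})\le\beta^*-\frac{m^{3/2}}{Kn}+\tfrac12\log(m+1)+K .$$
For small $c_3$ and large $m$, this is below $\beta^*-2$. By (B.3), $\check I<0$. ∎
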